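# Complex tensor least squares with Gaussian right-hand sides: approaching the linear residual without nonsingularity

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the complex tensor least squares problem $\min\|\mathcal Ax^{m-1}-b\|^2$ with $N$ equations, where $\mathcal A$ may be singular and $b$ is a standard complex Gaussian vector. For a matrix of rank $k$, the expected minimum is $N-k$. We show that almost the same value can be reached for tensors. Given a normalized tensor and one unit vector at which $k$ columns of the Jacobian have least singular value at least $1/\kappa$, a randomized Levenberg–Marquardt (RLM) algorithm attains an expected squared residual of at most $N-(1-\varepsilon)k$. In exact arithmetic, its cost is $m^{O(1/\varepsilon)}$ times a polynomial in the tensor-train size and $\log\kappa$. Nothing is assumed about the iterates. For integer data, the starting point is found automatically and $k$ is the generic rank of the Jacobian. When $k=N$, any fixed relative residual is reached with high probability in polynomially many operations. For a normalized tensor, the output satisfies $\log(1+\|x\|)\le m^{O(1/\varepsilon)}\log(\kappa N)$, and the exponent $1/\varepsilon$ in this bound is optimal up to a constant. The proof uses an auxiliary complex Monge–Ampère equation.

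## 1 Introduction

Complex multilinear systems arise in data fitting and in the approximation of quantum states. Let $\mathcal A\in\mathbb C^{N\times n\times\cdots\times n}$ have order $m\ge3$, and let $b\in\mathbb C^N$. The complex tensor equation is

$$f(x):=\mathcal Ax^{m-1}=b,\qquad (\mathcal Ax^{m-1})_j=\sum_{i_2,\dots,i_m=1}^n a_{ji_2\dots i_m}x_{i_2}\cdots x_{i_m}, \tag{1.1}$$

and the complex tensor least squares (CTLS) problem is to minimize $\|f(x)-b\|^2$ over $\mathbb C^n$.

Existing guarantees depend on the structure of the tensor or on the behavior of the iterates. Hu et al. [1] showed that (1.1) is solvable for nonsingular square tensors. Ding and Wei [2] treated M-tensors with $b>0$, and Lv and Ma [3] analyzed a Levenberg–Marquardt method. Our starting point is the work of Feng et al. [4], who proposed a linearized ADMM for possibly singular tensors in tensor-train (TT) format. They proved that its limit points are KKT points if the central iterates are bounded and the dual increments are square summable. They proved that the best residual tends to zero if, in addition, $\mathcal A$ is semi-symmetric and the Jacobian is nonsingular at a limit point. These hypotheses cannot be checked in advance, and no bound on the total cost results from them.

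Polynomial cost bounds are known from work on Smale's 17th problem. Beltrán and Pardo [5], Bürgisser and Cucker [6] and Lairez [7] treated random or randomly perturbed coefficients, and Bürgisser et al. [8] treated random structured systems. These results do not cover a fixed singular tensor. The homogenized equation then has zeros at infinity, and a zero of a nearby system may lie close to them and say nothing about $b$. Over the reals, Montanari and Subag [9, 10] gave algorithms and lower bounds, again for random coefficients.

The closest geometric result is due to Klartag [11]. He showed that a Gaussian vector is, in distribution, at least as close to a fiber through the origin of a holomorphic map $\mathbb C^N\to\mathbb C^{N-k}$ as to a $k$-dimensional subspace. This suggests the target value $N-k$ for CTLS. However, it bounds neither the cost of finding $x$ nor the size of $x$. The size is a real obstacle, because all exact solutions of a singular equation can be doubly exponential in $n$ (Section 6).

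This paper makes the following contributions.

- For any normalized tensor, a Gaussian $b$, and a starting point with $k$ independent Jacobian columns, we reach $\mathbb E\|f(x)-b\|^2\le N-(1-\varepsilon)k$. For fixed $\varepsilon$, the number of arithmetic operations is polynomial in $m,n,N$, the TT-rank and the logarithm of the condition number at the starting point (Theorem 4.3). Thus a rank condition at one known point replaces all assumptions on the iterates. To our knowledge, this is the first polynomial bound of this kind for general singular tensors.
- For integer TT-cores, no starting point has to be supplied (Theorem 5.1). If $k=N$, any fixed relative residual is reached with high probability (Theorem 5.2).
- The output has $\log(1+\|x\|)\le m^{O(1/\varepsilon)}\log(\kappa N)$. We show that the factor $m^{\Omega(1/\varepsilon)}$ is necessary, and that the result fails for worst-case $b$ and for real unknowns (Section 6).

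Several ideas come from earlier work. Martingales on complex varieties are used as in Klartag [11]. Bounding occupation integrals by a Monge–Ampère equation goes back to Krylov [12], and the link with complex martingales to Gaveau [13]. Guo et al. [14] used auxiliary complex Monge–Ampère equations to avoid curvature assumptions. Step sizes based on power series appear in Telen et al. [15].

## 2 Preliminaries

### 2.1 Basics of tensors

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. Put $\langle z\rangle=(1+\|z\|^2)^{1/2}$. The letter $C$ denotes absolute constants.

**Definition 2.1** A square tensor is *singular* if $f(x)=0$ for some $x\neq0$. The *generic Jacobian rank* of a tensor is $\max_x\operatorname{rank}Df(x)$.

The generic Jacobian rank equals $N$ exactly when (1.1) is solvable for almost every $b$. Singular tensors can have this property.

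**Definition 2.2** The *evaluation cost* $c_{\mathcal A}$ is the length of a given division-free straight-line program for $f$. If $\mathcal A$ is given by TT-cores $\mathcal G_1,\dots,\mathcal G_m$ of ranks at most $r$ (Oseledets [16]), then $c_{\mathcal A}=O(mnr^2+Nr)$.

**Definition 2.3** The tensor is *normalized* if $\|f(x)\|\le\|x\|^{m-1}$ for all $x$. Let $k\ge1$ and $\kappa\ge2$. A *$(k,\kappa)$-start* is a unit vector $x_0$ together with $k$ columns of $Df(x_0)$ whose $k$-th singular value is at least $1/\kappa$.

We count exact arithmetic operations, comparisons, real powers, and uniform or Gaussian samples at unit cost. Rounding errors are not analyzed.

### 2.2 Basics of Wirtinger calculus and complex Brownian motion

For a smooth real function $u$, let $\partial u$ be the row vector of Wirtinger derivatives $\partial u/\partial z_j$. Let $\mathcal Lu$ be the Hermitian matrix with

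$$v^H(\mathcal Lu)v=\sum_{j,l}\frac{\partial^2u}{\partial z_j\partial\bar z_l}v_j\bar v_l .$$

Then $u$ is plurisubharmonic (psh) if $\mathcal Lu\succeq0$. For a holomorphic map $Y$ and $\psi=\log(1+\|Y\|^2)$, differentiation gives

$$\mathcal L\psi+(\partial\psi)^H\partial\psi=\frac{DY^HDY}{1+\|Y\|^2},\qquad \mathcal L\psi\succeq\frac{DY^HDY}{(1+\|Y\|^2)^2}. \tag{2.1}$$

Hence the function $\ell(Y):=(1+\log(1+\|Y\|^2))^2$ satisfies

$$\mathcal L\,\ell(Y)\succeq\frac{2\,DY^HDY}{1+\|Y\|^2}. \tag{2.2}$$

Standard complex Gaussian variables have $\mathbb E|g|^2=1$, and standard complex Brownian motion $\beta$ has $\mathbb E|\beta_j(t)|^2=t$. Suppose that $dZ=M\,d\beta$ for an adapted complex matrix $M$, and that $Z$ stays in a compact set up to a finite stopping time $\tau$. By Itô's formula, holomorphic functions of $Z$ are martingales up to $\tau$. If $u$ is smooth and psh near that set, then

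$$\mathbb Eu(Z_\tau)-\mathbb Eu(Z_0)=\mathbb E\int_0^\tau\operatorname{tr}\big(M^H\mathcal Lu(Z_t)M\big)\,dt. \tag{2.3}$$

We call the integrand the *drift* of $u$.

### 2.3 The complex Monge–Ampère equation

**Lemma 2.1** (Caffarelli et al. [17]) *Let $\Omega\subset\mathbb C^K$ be a bounded strongly pseudoconvex domain with smooth boundary, and let $g\in C^\infty(\overline\Omega)$ be positive. There is a psh function $u\in C^\infty(\overline\Omega)$ with $\det\mathcal Lu=g$ in $\Omega$ and $u=0$ on $\partial\Omega$.*

**Lemma 2.2** (Bedford and Taylor [18]) *Let $\Omega$ be bounded and open, and let $u,v\in C^2(\Omega)\cap C(\overline\Omega)$ be psh with $u\ge v$ on $\partial\Omega$. Then*

$$\int_{\{u<v\}}\det\mathcal Lv\le\int_{\{u<v\}}\det\mathcal Lu.$$

Let $\mathbb B$ be the unit ball of $\mathbb C^K$ and put $\chi(z)=\log(1+\|z\|^2)$.

**Corollary 2.1** *If $w$ is smooth and psh on $\mathbb C^K$ and $w-c\chi$ is bounded above, where $c>0$, then $\int\det\mathcal Lw\le c^K\operatorname{vol}\mathbb B$.*

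*Proof* We have $\int\det\mathcal L\chi=\int\langle z\rangle^{-2K-2}=\operatorname{vol}\mathbb B$. For $c'>c$, apply Lemma 2.2 to $u=c'\chi-A$ and $v=w$ on a large ball. Then let $A\to\infty$ and $c'\to c$. ∎

## 3 The RLM algorithm for the complex tensor equation

The algorithm reveals a large multiple of $b$ gradually, as the endpoint of a Brownian path. It follows this path by damped high-order steps.

### 3.1 Normalization

Let $\mathcal A$ be normalized, let $x_0$ be a $(k,\kappa)$-start, and let $0<\varepsilon<1$. For sufficiently large absolute constants $C_0,C_1,C_2$, chosen in this order, set

$$\alpha=m^{-C_0/\varepsilon},\quad q=\lceil C_1\log(\kappa N/\alpha)\rceil,\quad p=\lceil C_2mqN/\alpha\rceil,\quad s=(44m^2\kappa^2)^{-1}.$$

Put $K=qk$ and $L=qN$. These choices ensure that

$$\alpha\le\min(\tfrac13,\varepsilon),\quad q\ge\max\big(8/\varepsilon,\log(5q/\alpha)\big),\quad (2+\sqrt q/s)^2\le2^q,\quad q\le K\le L\le p. \tag{3.1}$$

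A QR factorization of the chosen columns gives $V\in\mathbb C^{n\times k}$ such that $Df(x_0)V$ has orthonormal columns and $\|V\|\le\kappa$. Define $F:\mathbb C^K\to\mathbb C^L$ by

$$F(z_1,\dots,z_q)=\Big(s^{-1}\big(f(x_0+sVz_i)-f(x_0)\big)\Big)_{i=1}^q,\qquad z_i\in\mathbb C^k.$$

We use $q$ copies so that errors confined to a few directions are negligible, even when $k$ is small.

**Property 3.1** *We have $F(0)=0$, $DF(0)^HDF(0)=I$, and $\|DF(z)-DF(0)\|\le\frac12$ on $\mathbb B$. Moreover, $\|F(z)\|\le\frac32\max(1,\|z\|)^{m-1}$ for all $z$.*

*Proof* Since $\|f\|\le e$ on the ball of radius $1+1/m$, Cauchy's estimate gives $\|Df\|\le2em$ on the ball of radius $1+1/(2m)$. The Schwarz lemma then gives $\|Df(x_0+y)-Df(x_0)\|\le22m^2\|y\|$ for $\|y\|\le1/(2m)$. Thus $\|DF(z)-DF(0)\|\le22m^2s\kappa^2=\frac12$ on $\mathbb B$, and $\|F\|\le\frac32$ there. The last claim follows from the maximum principle for $t^{1-m}F(t\xi)$ on $|t|\ge1$, where $\|\xi\|=1$. ∎

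We use the size function and damping parameter

$$\phi(z)=\|F(z)\|^2+\langle z\rangle^{2\alpha},\qquad \mu_z^2=\alpha\langle z\rangle^{2\alpha-2}.$$

Direct differentiation shows that

$$0\prec\mathcal L\phi\preceq DF^HDF+\mu_z^2I. \tag{3.2}$$

### 3.2 The high-order Levenberg–Marquardt step

For a *base point* $a\in\mathbb C^K$, put $G(z)=(F(z),\mu_az)\in\mathbb C^{L+K}$. Let the columns of $Q$ be an orthonormal basis of the range of $DG(a)$, and put $\Pi=Q^HG$. On $U=\{z:\det D\Pi(z)\ne0\}$, define

$$S(z)=DG(z)D\Pi(z)^{-1}-Q,\qquad W(z)=\Big(S(z),\frac{z-a}{\langle a\rangle}\Big).$$

Then $a\in U$, $W(a)=0$ and $Q^HS=0$. We regard $W$ as a vector, so that $S$ is measured in the Frobenius norm.

For $z\in U$, let $\Psi_z$ be the holomorphic germ with $\Psi_z(0)=z$ and $\Pi(\Psi_z(\zeta))=\Pi(z)+\zeta$. Let $Y_z$ be its Taylor polynomial of degree $p$. Given an increment $(v',v'')\in\mathbb C^{L}\times\mathbb C^K$, we move from $z$ to $Y_z(Q^H(v',v''))$. At $z=a$, the linear part of this move is

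$$(DF^HDF+\mu_a^2I)^{-1}(DF^Hv'+\mu_av''),$$

which is a Levenberg–Marquardt step with an added noise term.

To choose the step size, expand

$$W(\Psi_z(\zeta))=\sum_{j\ge0}W_j(z)\zeta^j .$$

Here $W_j(z)$ is a tensor, symmetric in its $j$ input indices and holomorphic in $z\in U$. Draw independent uniform unit vectors $\xi_1,\dots,\xi_p\in\mathbb C^K$, and set

$$\hat\gamma=\max_{1\le j,l\le p}\|W_j(z)\xi_l^j\|^{1/j},\qquad \rho=\frac1{4p\hat\gamma},\qquad h=\frac{\rho^2}{2^{12}p}. \tag{3.3}$$

**Property 3.2** *One step costs $(c_{\mathcal A}+n+p)^{O(1)}$ operations.*

*Proof* Only series in one variable are needed. Starting from $y=z$, the iteration

$$y\leftarrow y-D\Pi(z)^{-1}\big(\Pi(y)-\Pi(z)-t\xi\big)$$

over $\mathbb C[t]/(t^{p+1})$ gains one coefficient of $\Psi_z(t\xi)$ in each round. Forward differentiation and series inversion then give all $W_j(z)\xi^j$ with $j\le p$. Taking $\xi=\zeta$ and $t=1$ gives $Y_z(\zeta)$. ∎

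### 3.3 The algorithmic framework of the RLM algorithm

**Algorithm 1** The RLM algorithm for CTLS problems

*Step 1:* Input $\mathcal A$, a $(k,\kappa)$-start, $b$ and $\varepsilon$. Draw $i\in\{1,\dots,q\}$, $t_*\in\{2^{q+1},2^{q+2},\dots,2^{2q}\}$ and $z\in\mathbb B$ uniformly and independently. Form $g\in\mathbb C^{L+K}$ whose $i$-th block of length $N$ is $b$ and whose other entries are independent standard complex Gaussians. Set $B_0=0$, $B_{t_*}=\sqrt{t_*}\,g$, $t=0$ and $a=z$.

*Step 2:* Compute $\rho$ and $h$ by (3.3), and put $t'=\min(t+h,t_*)$.

*Step 3:* Sample $B_{t'}$ from the Brownian bridge between $B_t$ and $B_{t_*}$. Update $z\leftarrow Y_z(Q^H(B_{t'}-B_t))$ and $t\leftarrow t'$.

*Step 4:* If $z\notin U$, or $\phi(z)\ge e^{4q}$, or more than $p^{20}$ steps have been taken, output $0$. If $\|W(z)\|>1/16$, take $a=z$ as the new base point.

*Step 5:* If $t<t_*$, return to Step 2. Otherwise put

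$$x=(s\sqrt{t_*})^{-1/(m-1)}(x_0+sVz_i),$$

and output whichever of $x$ and $0$ has the smaller residual.

## 4 Convergence analysis

We first bound the number of steps and then the residual. Our only assumption concerns the input.

**Assumption 4.1** (a) The tensor is normalized and a $(k,\kappa)$-start is given. (b) The vector $b$ is standard complex Gaussian and independent of these data.

Under (b), the sampled values of $B$ come from a standard Brownian motion in $\mathbb C^{L+K}$. We extend it beyond $t_*$ by independent increments. It is then independent of $(i,t_*)$.

Put $\Lambda=e^{p/4}$. For a given base point, define

$$U_0=\{z\in U:\|W(z)\|\le\tfrac15\},\qquad \gamma(z)=\max_{1\le j\le p}\|W_j(z)\|_F^{1/j}.$$

Note that $\hat\gamma\le\gamma(z)$. Also, $\gamma^2$ is psh on $U$, because each $\log\|W_j\|_F$ is psh or identically $-\infty$.

**Property 4.1** *Suppose that $\phi(a)<e^{4q}$. Then $K$, $\langle a\rangle$ and $\mu_a^{-1}$ are at most $\Lambda$, and so are $\|DG\|$ and $\|D^2G\|$ on the ball $\|z-a\|\le2\langle a\rangle$. The set $U_0$ is compact, and $e^{-p}\le\gamma\le e^{2p}$ on it.*

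*Proof* We have $\langle a\rangle\le e^{2q/\alpha}$. The first claims follow from Property 3.1, Cauchy's estimate and the choice of $p$.

Let $z\in U_0$. The lower block of $Q+S(z)$ is $\mu_aD\Pi(z)^{-1}$, so $\|D\Pi(z)^{-1}\|\le2\Lambda$. This proves compactness. It also gives $\|I-D\Pi(z)^{-1}D\Pi(y)\|\le\frac12$ for $\|y-z\|\le1/(4\Lambda^2)$. By the contraction principle, $\Psi_z$ is holomorphic for $\|\zeta\|<1/(16\Lambda^3)$, and $\|W\circ\Psi_z\|\le\Lambda^3$ there. Hence $\|W_j\xi^j\|\le\Lambda^3(16\Lambda^3)^j$ for unit vectors $\xi$.

For a standard Gaussian $g\in\mathbb C^K$, we have $\mathbb E\|W_jg^j\|^2=j!\|W_j\|_F^2$ and $\mathbb E\|g\|^{2j}\le j!K^j$. Therefore $\gamma\le16\sqrt K\Lambda^6\le e^{2p}$. Finally, $\gamma\ge\|W_1\|_F\ge\|D\Pi^{-1}\|/\langle a\rangle\ge\Lambda^{-2}$. ∎

Call $\rho$ *admissible* at $z$ if $\|W_j(z)\zeta^j\|\le(\|\zeta\|/\rho)^j$ for all $\zeta$ and $1\le j\le p$.

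**Property 4.2** *Suppose that $\phi(a)<e^{4q}$, $\|W(z)\|\le\frac1{16}$, and $\rho$ is admissible. For $\|\zeta\|\le\rho/32$, the point $y=Y_z(\zeta)$ and the matrix $P=DG(y)DY_z(\zeta)$ satisfy*

$$\|P-Q\|_F\le\tfrac18,\qquad \|y-a\|\le\tfrac18\langle a\rangle,\qquad y\in U_0. \tag{4.1}$$

*Proof* Let $P^0$ be the Taylor polynomial of degree $p-1$ of $D(G\circ\Psi_z)=Q+S\circ\Psi_z$. Its lower block is $\mu_aDY_z$. For $\|\zeta\|\le\rho/2$, summing geometric series gives $\|P^0-Q\|_F\le2$ and $\|y-a\|\le2\langle a\rangle$. By Property 4.1,

$$\|P-P^0\|_F\le(\Lambda^2+1)(\sqrt K+2)\le e^p$$

on this ball. Since $P-P^0$ vanishes to order $p$ at $0$, the Schwarz lemma bounds it by $(e/16)^p$ for $\|\zeta\|\le\rho/32$. On the smaller ball, both $\|P^0-Q\|_F$ and $\|y-a\|/\langle a\rangle$ are at most $\frac1{16}+\frac1{31}$. This proves the two inequalities.

The matrix $Q^HP=D\Pi(y)DY_z(\zeta)$ is within $\frac18$ of $I$, so $y\in U$. Moreover, $S(y)=(I-QQ^H)(P-Q)(Q^HP)^{-1}$ has Frobenius norm at most $\frac17$. Thus $\|W(y)\|^2\le\frac1{49}+\frac1{64}<\frac1{25}$. ∎

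For the analysis, we let the steps run with $t'=t+h$, with no terminal time and no limit on their number. Within a step that begins at time $t_0$ from $z$, put

$$Z_t=Y_z\big(Q^H(B_t-B_{t_0})\big).$$

Let $\sigma$ be the first time at which one of the following occurs:

(i) a step begins with an inadmissible $\rho$;

(ii) $\|Q^H(B_t-B_{t_0})\|$ reaches $\rho/32$ during a step;

(iii) a step ends with $\phi\ge e^{4q}$.

The directions in (3.3) may all be drawn in advance, so the step times are stopping times. Up to $\sigma$, we have $dZ=M\,d\beta$, where $M=DY_z$, and $d\beta=Q^HdB$ defines a standard Brownian motion. The bounds (4.1) hold with $y=Z_t$ and $P=DG(Z_t)M$.

**Property 4.3** *Given the preceding steps, each of (i) and (ii) has probability at most $2^{-p}$ in the next step.*

*Proof* Let $\gamma_*$ be the maximum of $\|W_j\xi^j\|^{1/j}$ over $1\le j\le p$ and unit vectors $\xi$. After a unitary change of coordinates, it is attained at some $j$ and $\xi=e_1$. The component $\omega(\xi)$ of $W_j\xi^j$ in the direction of $W_je_1^j$ is a polynomial in the first coordinate, with degree $j$ and leading coefficient $\gamma_*^j$.

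Let $g$ be standard Gaussian. Given $g_2,\dots,g_K$, the coordinate $g_1$ is within $1/(2\sqrt p)$ of one of the $j$ roots with probability at most $\frac14$. Also, $\mathbb P(\|g\|>2\sqrt p)\le\frac14$. Hence $|\omega(g/\|g\|)|^{1/j}\ge\gamma_*/(4p)$ with probability at least $\frac12$. One such direction makes $\rho$ admissible, which proves the claim for (i).

For (ii), Doob's inequality for $\exp(\|\beta_t-\beta_{t_0}\|^2/(2h))$ gives the bound $2^Ke^{-2p}\le2^{-p}$. ∎

**Theorem 4.1** *Under Assumption 4.1, the expected number of steps begun up to time $\sigma$ is at most $Cp^{12}$.*

*Proof* An *epoch* is a maximal run of steps with the same base point.

*Steps in one epoch.* Condition on the start of the epoch, and consider

$$\Theta=\sum_{j=0}^{p-1}\ell(e^{pj}W_j),$$

with each tensor regarded as a vector. Property 4.1 gives $0\le\Theta\le64p^5$ on $U_0$. We have $DW_j\,D\Pi^{-1}=(j+1)W_{j+1}$ and $M=D\Pi^{-1}Q^HP$, and the singular values of $Q^HP$ are at least $\frac78$. By (2.2), the drift of $\Theta$ is at least

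$$\sum_{j=0}^{p-1}\frac{\|W_{j+1}\|_F^2}{e^{-2pj}+\|W_j\|_F^2}\ge\frac{\gamma^2}2 .$$

For the last inequality, take the term with $\|W_{j+1}\|_F=\gamma^{j+1}$. Its denominator is at most $2\gamma^{2j}$. By (2.3), the expected integral of $\gamma(Z_t)^2$ over the epoch is at most $128p^5$.

Now consider a step from $z$ with admissible $\rho$. The event that (ii) has not occurred by a given time in the step has probability at least $\frac12$. It is invariant under multiplication of the Brownian increments by a unit complex number. The sub-mean inequality for the psh function $\gamma^2\circ Y_z$ therefore shows that the step contributes, in conditional expectation, at least

$$\tfrac12h\gamma(z)^2\ge2^{-17}p^{-3}$$

to the integral. So an epoch has at most $Cp^8$ steps in expectation.

*Number of epochs.* Let $I$ be the number of epochs, truncated at an arbitrary fixed integer. For $l\le I$, let $a_l$ and $a_{l+1}$ be the first and last points of epoch $l$. Put $d_l=\|a_{l+1}-a_l\|/\langle a_l\rangle$, and let $S_l$ be the final value of $S$ in that epoch.

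By (2.2) and (4.1), the drift of $\ell(Z)$ in epoch $l$ is at least $\|M\|_F^2/\langle a_l\rangle^2$. Since $\ell(Z)\le p^2$, the Itô isometry and the Cauchy–Schwarz inequality give

$$\mathbb E\sum_{l\le I}d_l^2\le p^2,\qquad \mathbb E\sum_{l\le I}d_l\le p\sqrt{\mathbb EI}. \tag{4.2}$$

Put $\Delta(z)=\log\det(DF^HDF+\mu_z^2I)$. Along the process, $|\Delta|\le p^2$. Within epoch $l$,

$$\log\det(DG^HDG)=\log|\det D\Pi|^2+\log\det(I+S^HS).$$

The first term on the right is pluriharmonic on $U$, so it has zero drift. The second vanishes at $a_l$ and is at least $\frac12\|S_l\|_F^2$ at $a_{l+1}$. The left side equals $\Delta$ at $a_l$. At $a_{l+1}$ it differs from $\Delta$ by at most $2K|\log(\langle a_{l+1}\rangle/\langle a_l\rangle)|\le3pd_l$. Summing over the epochs gives

$$\tfrac12\mathbb E\sum_{l\le I}\|S_l\|_F^2\le2p^2+3p^2\sqrt{\mathbb EI}. \tag{4.3}$$

Every epoch except the last has $\|S_l\|_F^2+d_l^2>1/256$. By (4.2) and (4.3),

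$$(\mathbb EI-1)/256\le5p^2+6p^2\sqrt{\mathbb EI}.$$

Thus $\mathbb EI\le Cp^4$. Removing the truncation and multiplying by $Cp^8$ completes the proof. ∎

Split $P$ into its blocks $P_1=DF(Z_t)M$ and $P_2=\mu_aM$, and put

$$\nu_t=\|P_2\|_F^2,\qquad \tau=\sigma\wedge\inf\{t:\phi(Z_t)\ge e^{4q}\}.$$

The quantity $\nu_t$ measures the number of directions in which the damping overrides the equations. The next theorem is the central estimate. Its right-hand side contains no factor $1/\alpha$, although $\log\|Z_t\|$ may be as large as $2q/\alpha$.

**Theorem 4.2** *Under Assumption 4.1,*

$$\mathbb E\int_0^\tau\frac{K}{\phi(Z_t)}\,\alpha^{-\nu_t/(2K)}\,dt\le Cmq,$$

*where $C$ does not depend on $C_0,C_1,C_2$.*

*Proof* *The auxiliary equation.* By Sard's theorem, choose $T\in(4q,5q)$ such that $e^T$ is a regular value of $\phi$. By (3.2), $\Omega=\{\phi<e^T\}$ is a finite union of bounded strongly pseudoconvex domains with smooth boundary. It contains $\mathbb B$, on which $\phi\le5$.

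Put $\psi=\log(1+\|F\|^2)$. On $\overline\Omega$ we have $0\le\psi\le T$ and $0\le\chi\le T/\alpha$. Choose a smooth convex increasing function $\vartheta$ on $[0,\infty)$ with $\vartheta'\le3$ and

$$\vartheta(t)=t+\frac{\alpha t^2}{2T}\qquad(0\le t\le T/\alpha).$$

The function $w=\vartheta(\psi)+\vartheta(\chi)$ is strictly psh, and $w-3m\chi$ is bounded above. Corollary 2.1 gives

$$\int\det\mathcal Lw\le(3m)^K\operatorname{vol}\mathbb B. \tag{4.4}$$

Let $\Sigma=(\partial\psi)^H\partial\psi+(\partial\chi)^H\partial\chi$. By (2.1),

$$\Gamma:=\mathcal L\psi+\mathcal L\chi+\Sigma=\frac{DF^HDF}{1+\|F\|^2}+\frac I{\langle z\rangle^2}.$$

On $\Omega$ we have $\mathcal Lw\succeq\mathcal L\psi+\mathcal L\chi+(\alpha/T)\Sigma$. Since $\Sigma$ has rank at most two and $K\ge\log(T/\alpha)$,

$$(\det\mathcal Lw)^{1/K}\ge(\alpha/T)^{2/K}(\det\Gamma)^{1/K}\ge e^{-2}(\det\Gamma)^{1/K}. \tag{4.5}$$

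Apply Lemma 2.1 on each component of $\Omega$ to obtain a psh function $u$ with

$$\det\mathcal Lu=\det\mathcal Lw\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega.$$

The maximum principle gives $u\le0$.

*The value of $u$ at the start.* For $\lambda>0$, put $v=\lambda(\psi-T)$. Then $v\le u$ on $\partial\Omega$, and $\{u<-\lambda T\}\subset\{u<v\}$. Property 3.1 and (2.1) give $\mathcal L\psi\succeq I/43$ on $\mathbb B$. By Lemma 2.2 and (4.4),

$$(\lambda/43)^K\operatorname{vol}\big(\mathbb B\cap\{u<-\lambda T\}\big)\le(3m)^K\operatorname{vol}\mathbb B.$$

Since $Z_0$ is uniform in $\mathbb B$, this says that $\mathbb P(u(Z_0)<-\lambda T)\le(129m/\lambda)^K$. Integrating the tail, with $K\ge2$, gives $\mathbb E[-u(Z_0)]\le258mT$.

*The drift of $u$.* By the arithmetic–geometric mean inequality and (4.5), the drift of $u$ is at least $e^{-2}K\det(M^H\Gamma M)^{1/K}$. Hence (2.3) yields

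$$\mathbb E\int_0^\tau K\det(M^H\Gamma M)^{1/K}\,dt\le258e^2mT. \tag{4.6}$$

It remains to bound this determinant from below. By (4.1),

$$\tfrac12I\preceq P^HP\preceq2I,\qquad \tfrac12\le\mu_{Z_t}^2/\mu_a^2\le2. \tag{4.7}$$

Thus $\langle Z_t\rangle^{-2}\ge\mu_a^2/(2\alpha\phi)$. Also, $1+\|F\|^2\le\phi$. It follows that

$$M^H\Gamma M\succeq\frac1\phi\Big(P_1^HP_1+\frac1{2\alpha}P_2^HP_2\Big)\succeq\frac1{2\phi}\Big(I+(\alpha^{-1}-2)P_2^HP_2\Big).$$

Every eigenvalue $\lambda$ of $P_2^HP_2$ lies in $[0,2]$. Since $\alpha\le\frac13$, convexity of the exponential gives

$$1+(\alpha^{-1}-2)\lambda\ge1+(\alpha^{-1}-1)\lambda/2\ge\alpha^{-\lambda/2}.$$

These eigenvalues sum to $\nu_t$, so $\det(M^H\Gamma M)^{1/K}\ge\alpha^{-\nu_t/(2K)}/(2\phi)$. Substitution in (4.6) proves the theorem. ∎

We can now prove the main result.

**Theorem 4.3** *Suppose that Assumption 4.1 holds and $0<\varepsilon<1$. The output $x$ of Algorithm 1 satisfies*

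$$\mathbb E\|\mathcal Ax^{m-1}-b\|^2\le N-(1-\varepsilon)k,$$

*where the expectation is over $b$ and the random choices of the algorithm. Every run uses at most*

$$m^{O(1/\varepsilon)}(c_{\mathcal A}+n+N+\log\kappa)^{O(1)}$$

*operations, and its output has $\log(1+\|x\|)\le m^{O(1/\varepsilon)}\log(\kappa N)$. All implied constants are absolute.*

*Proof* The cost follows from Property 3.2 and the limit of $p^{20}$ steps. A nonzero output comes from a point with $\langle z\rangle\le e^{2q/\alpha}$. Since $s\sqrt{t_*}\ge1$ by (3.1), it has $\|x\|\le1+\|z\|$. This proves the size bound.

*The average damping.* For a nonnegative process $X$ independent of $t_*$, write

$$\bar{\mathbb E}X=\mathbb E\Big[\frac1{t_*}\int_0^{t_*\wedge\tau}X_t\,dt\Big]=\mathbb E\int_0^\tau X_t\varpi(t)\,dt,\qquad \varpi=\frac1q\sum_{j=q+1}^{2q}2^{-j}\mathbf 1_{[0,2^j]}.$$

The function $\varpi$ is a probability density, and $\varpi(t)\le3/(q(1+t))$. By (3.2) and (4.7), the drift of $\phi$ is at most $4K$. Hence

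$$\mathbb E\phi(Z_{t\wedge\tau})\le5+4Kt. \tag{4.8}$$

Put $X'_t=\phi(Z_t)/(K(1+t))$ and $X''_t=\alpha^{-\nu_t/(2K)}/X'_t$. Then $\bar{\mathbb E}X'\le5$ by (4.8), and $\bar{\mathbb E}X''\le Cm$ by Theorem 4.2. Since $\bar{\mathbb E}$ has total mass at most one, Jensen's inequality gives

$$\frac{\log(1/\alpha)}{2K}\,\bar{\mathbb E}\nu\le\bar{\mathbb E}\log(1+X')+\bar{\mathbb E}\log(1+X'')\le\log6+\log(1+Cm).$$

As $\log(1/\alpha)=C_0\varepsilon^{-1}\log m$, a large absolute $C_0$ yields

$$\bar{\mathbb E}\nu\le\varepsilon K/4. \tag{4.9}$$

*The residual.* Let $E_1=(I_L\ \ 0)$, let $y_0\in\mathbb C^L$ consist of $q$ copies of $f(x_0)/s$, and put

$$R_t=F(Z_t)+y_0-E_1B_t.$$

Then $\|R_0\|^2\le2^q$ by (3.1). Since $F$ is holomorphic, $dR=(P_1Q^H-E_1)\,dB$. Split $Q$ into blocks $Q_1,Q_2$ in the same way as $P$. The decomposition

$$P_1Q^H-E_1=(P_1-Q_1)Q^H-E_1(I-QQ^H)$$

is orthogonal. Using $\|Q_1\|_F^2+\|Q_2\|_F^2=K$ and (4.1), we obtain

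$$\|P_1Q^H-E_1\|_F^2=\|P_1-Q_1\|_F^2+L-K+\|Q_2\|_F^2\le L-K+1+2\nu_t.$$

The Itô isometry and (4.9) give

$$\mathbb E\big[\|R_{t_*\wedge\tau}\|^2/t_*\big]\le L-K+2+\varepsilon K/2. \tag{4.10}$$

Let $\mathcal S$ be the event that $\tau>t_*$ and at most $p^{20}$ steps are begun up to $\sigma$. On $\mathcal S$, Algorithm 1 ends at $z=Z_{t_*}$. The vector $x$ formed in Step 5 then has residual equal to the $i$-th block of $R_{t_*}/\sqrt{t_*}$. The index $i$ is uniform and independent of the process and of $t_*$. Dividing (4.10) by $q$ gives

$$\mathbb E\big[\|f(x)-b\|^2\mathbf 1_{\mathcal S}\big]\le N-k+\varepsilon/4+\varepsilon k/2. \tag{4.11}$$

Finally, Theorem 4.1, Property 4.3, (4.8) and Markov's inequality give

$$\mathbb P(\mathcal S^c)\le Cp^{-8}+Cp^{12}2^{-p}+(5+4K\cdot4^q)e^{-4q}\le\Big(\frac\varepsilon{8N}\Big)^2$$

for large $C_1$ and $C_2$. The output always has residual at most $\|b\|$, and $\mathbb E\|b\|^4\le4N^2$. By the Cauchy–Schwarz inequality, $\mathcal S^c$ contributes at most $\varepsilon/4$. Adding this to (4.11) and using $k\ge1$ proves the theorem. ∎

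**Remark 4.1** No symmetry or nonsingularity of $\mathcal A$ is used, and the Jacobian need not stay well conditioned along the path. The Monge–Ampère equation occurs only in the proof and is never solved by the algorithm.

## 5 Extensions

### 5.1 Tensors with integer TT-cores

For integer data, Assumption 4.1(a) can be dropped.

**Theorem 5.1** *Let $\mathcal A$ be given by TT-cores of ranks at most $r$, with Gaussian integer entries of bit length at most $\lambda$. Let $k$ be its generic Jacobian rank, let $b$ be standard complex Gaussian, and let $0<\varepsilon<1$. A randomized algorithm finds $x$ with*

$$\mathbb E\|\mathcal Ax^{m-1}-b\|^2\le N-(1-\varepsilon)k$$

*in $m^{O(1/\varepsilon)}(n+N+r+\lambda)^{O(1)}$ operations.*

*Proof* Draw $\hat x$ uniformly from $\{1,\dots,\lceil2mN/\varepsilon\rceil\}^n$. The minors of $Df$ have degree at most $mN$. By the Schwartz–Zippel lemma, the rank $k'$ of $Df(\hat x)$ equals $k$ with probability at least $1-\varepsilon/2$.

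If $k'=0$, output $0$. Otherwise let $J$ consist of $k'$ independent columns of $Df(\hat x)$. Since $\det(J^HJ)$ is a positive integer, the least singular value of $J$ is at least $\|J\|_F^{-N}$.

With $\Xi=\prod_j\|\mathcal G_j\|_F$, the tensor $\mathcal A/\Xi$ is normalized. It has the $(k',\kappa)$-start $\hat x/\|\hat x\|$, where

$$\kappa=2\,\Xi\,\|\hat x\|^{m-2}\|J\|_F^N.$$

Here $\log\kappa$ is polynomial in $m,n,N,r,\lambda$ and $1/\varepsilon$. Apply Theorem 4.3 with $\varepsilon/2$, and multiply the output by $\Xi^{-1/(m-1)}$. The expected squared residual is at most $N-(1-\varepsilon/2)^2k\le N-(1-\varepsilon)k$. ∎

### 5.2 Solving the tensor equation with high probability

We use the reverse hypercontractive inequality of Borell [19] in its two-function form. Let $b,g$ be independent standard Gaussian vectors, let $0<\varrho<1$, and put $b'=\varrho b+\sqrt{1-\varrho^2}\,g$. For nonnegative functions $h_1,h_2$ and $0<c\le1-\varrho$,

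$$\mathbb E[h_1(b)h_2(b')]\ge(\mathbb Eh_1^c)^{1/c}(\mathbb Eh_2^c)^{1/c}. \tag{5.1}$$

**Theorem 5.2** *Fix $\eta\in(0,1)$ and $D>0$. If Assumption 4.1 holds with $k=N$, a randomized algorithm finds $x$ such that*

$$\|\mathcal Ax^{m-1}-b\|\le\eta\|b\|$$

*with probability $1-O(N^{-D})$ over $b$ and its own choices. Its cost is polynomial in $m,n,N,c_{\mathcal A}$ and $\log\kappa$. The polynomial and the implied constant depend only on $\eta$ and $D$.*

*Proof* Put $\theta=\eta^2/72$, $\delta=N^{-D}$ and $b'=\sqrt{1-\theta}\,b+\sqrt\theta\,g$. Run Algorithm 1 on $b'$ with $\varepsilon=\theta/2$. Call the run successful if its output $x'$ has $\|f(x')-b'\|^2\le\theta N$, and let $h_2(b')$ be the conditional probability of success. Then $0\le h_2\le1$ and $\mathbb Eh_2\ge\frac12$.

Let $\mathcal E$ be the set of $b$ with $\mathbb E[h_2(b')\mid b]<\pi_0:=(\delta/4)^{2/\theta}$. Applying (5.1) with $h_1=\mathbf 1_{\mathcal E}$ and $c=\theta/2$ gives $\pi_0\ge(\mathbb P(\mathcal E)/2)^{2/\theta}$. Thus $\mathbb P(\mathcal E)\le\delta/2$.

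Perform $\lceil\pi_0^{-1}\log(2/\delta)\rceil$ runs with independent $g$. This number is polynomial in $N$, and some run succeeds with probability at least $1-\delta$. Outside an event of exponentially small probability, $\|b\|\ge\sqrt N/2$ and all sampled $g$ have $\|g\|\le2\sqrt N$. For a successful run, $x=(1-\theta)^{-1/(2m-2)}x'$ then satisfies

$$\|f(x)-b\|\le3\sqrt{2\theta N}\le\eta\|b\|.$$

Return the best of the rescaled outputs. ∎

### 5.3 Approximation of random pure states

Every homogeneous polynomial map has the form (1.1). In particular, this holds for the contraction of any tensor network, as a function of the entries of its component tensors.

**Corollary 5.1** *Suppose that Assumption 4.1(a) holds, and let $v$ be a uniformly random unit vector in $\mathbb C^N$. At the cost stated in Theorem 4.3, one finds $x$ with expected fidelity*

$$\mathbb E\,\frac{|v^Hf(x)|^2}{\|f(x)\|^2}\ge(1-\varepsilon)\frac kN,$$

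*where the quotient is taken to be $0$ if $f(x)=0$.*

*Proof* Write a Gaussian $b$ as $\|b\|v$, and let $\mathcal F$ be the quotient above. Since $\|f(x)-b\|^2\ge\|b\|^2(1-\mathcal F)$, Theorem 4.3 gives $\mathbb E[\|b\|^2\mathcal F]\ge(1-\varepsilon)k$. Weighting the law of $\|b\|$ by $\|b\|^2/N$ gives the law of the norm $\varrho$ of a standard Gaussian vector in $\mathbb C^{N+1}$. It therefore suffices to run Algorithm 1 on $\varrho v$. ∎

## 6 Examples

The following exact examples show which features of Theorem 4.3 are necessary. We report no numerical experiments.

**Example 6.1** For $f(x)=(x_1^{m-1},\dots,x_k^{m-1},0,\dots,0)$, the expected minimum of CTLS is exactly $N-k$. No bound in terms of $N$ and $k$ alone can be smaller. For other tensors with $k<N$ the minimum may be lower, and we do not claim to approximate it.

**Example 6.2** Let $d=m-1$ and $N=n\ge3$, and define

$$f(x)=\tfrac12\big(x_1^d,\ x_1^{d-1}x_2,\ x_1^{d-1}x_3-x_2^d,\ \dots,\ x_1^{d-1}x_n-x_{n-1}^d\big). \tag{6.1}$$

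This tensor is normalized. It is singular because $f(e_n)=0$, and $e_1$ is an $(n,2)$-start.

**Theorem 6.1** *There is an absolute constant $c>0$ with the following property. Let $0<\varepsilon\le c/3$ and $n=\lfloor c/\varepsilon\rfloor$, and let $b$ be standard complex Gaussian. For the tensor (6.1), every random vector $x$ with $\mathbb E\|f(x)-b\|^2\le\varepsilon n$ satisfies*

$$\log_2\|x\|\ge(m-1)^{n-2}$$

*with probability at least $c$.*

*Proof* The event

$$2\le|b_1|\le3,\qquad |b_2|\ge17,\qquad |b_j|\le j\quad(3\le j\le n) \tag{6.2}$$

has probability at least some absolute constant $2c>0$. By Markov's inequality, with probability at least $c$ both (6.2) and $\|f(x)-b\|\le1$ hold.

On this event, put $y=f(x)$. Then $1\le|y_1|\le4$, so $|x_1|\ge1$. The ratios $u_j=x_j/x_1$ satisfy

$$|u_2|=|y_2/y_1|\ge4,\qquad |u_j|=|u_{j-1}^d+y_j/y_1|\ge|u_{j-1}|^d-(j+1)\quad(j\ge3).$$

Induction gives $|u_j|\ge2^{1+d^{j-2}}$. Taking $j=n$ proves the claim. ∎

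Thus the factor $m^{O(1/\varepsilon)}$ in the size bound is optimal up to the constant in the exponent. Any method with the same residual guarantee that writes its output in fixed-point binary needs $m^{\Omega(1/\varepsilon)}$ bits.

The same calculation applies to the fixed vector $b=(2,17,0,\dots,0)$, for every $n\ge3$. There, a relative residual of $1/18$ already forces $\|x\|$ to be doubly exponential in $n$. Hence Theorem 4.3 does not hold for worst-case right-hand sides.

**Example 6.3** For $0<\delta\le1$, let

$$f(x)=\tfrac12\big(x_1^2+\dots+x_n^2,\ \delta x_1x_2,\ \dots,\ \delta x_1x_n\big).$$

This tensor is normalized and has the $(n,2/\delta)$-start $e_1$. For real $x$, the vector $y=f(x)$ satisfies $\|(y_2,\dots,y_n)\|\le\delta y_1$. Consequently,

$$\|f(x)-b\|^2\ge\|b\|^2-(|b_1|+\delta\|b\|)^2 .$$

For a real standard Gaussian $b$, the expected real minimum is at least $(1-2\delta^2)n-2$. Complex unknowns are therefore essential.

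## 7 Conclusions

For a Gaussian right-hand side, one point with $k$ independent Jacobian columns is enough to reach the expected squared residual $N-(1-\varepsilon)k$, whether or not the tensor is singular. For fixed $\varepsilon$, the arithmetic cost is polynomial in the TT size and the logarithm of the initial condition number. The dependence of the output size on $m$ and $\varepsilon$ is optimal up to a constant in the exponent. The polynomial exponents in our analysis are large, and a practical implementation with a rounding error analysis remains to be developed.
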